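# A Short Proof of Convergence for Boundary Sampling in Partitioned Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time-optimal planning for an agent whose dynamics change from one polygonal region to the next. Hall, Cassandras, and Andersson introduced the planner RRBT\* for this task, along with a theorem that its travel time converges in probability to the optimum. We give a short proof of that theorem. Whatever the current tree looks like, a fixed number of further iterations builds an entire near-optimal path with probability bounded away from zero. The failure probability therefore contracts geometrically. We also show by example that, on the outer boundary of the environment, one assumption must be read as its authors explain it and not literally.

## I. Introduction

An agent that monitors targets scattered over different kinds of terrain needs the travel times between them before it can choose a visiting order. To compute these times, Hall, Cassandras, and Andersson [1] proposed the Rapidly-exploring Random Boundary Tree (RRBT\*), a relative of RRT\* [2] that samples only on the boundaries of the regions. Their main theorem states that the planner converges in probability to the optimal travel time.

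Results of this kind are usually proved by placing small sets along a reference path and tracking how far the tree has advanced through them. The proof in [1] has three claims: an inductive estimate of the accumulated error, a sampling estimate conditioned on the number of active regions, and an analysis of successive long blocks of iterations, one for each set. Kleinbort et al. [3] describe the progress of RRT by a Markov chain and bound a binomial tail. That method has been carried over to optimal planners [4], including in recent work [5]. Applied to RRBT\*, it would replace the block analysis with a count of successful steps.

For RRBT\*, there is no need to track progress across the run. The root is always available, so the planner can build a whole good path from scratch at any moment, in consecutive iterations. From [1] we keep the idea of sampling near the optimal switching points in reverse order. The principle that an event with a persistent chance of occurring eventually occurs is classical [6, Sec. 10.11], and it underlies the convergence of random search [7]. In motion planning, related ideas are the path-guessing analysis of roadmaps by Ladd and Kavraki [8] and the contraction of the expected optimality gap by Hauser and Zhou [9]. Our proof invokes none of these results. This note provides:

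- a proof of [1, Thm 1] from one continuity statement and one recursion, without an error induction, a schedule of growing blocks, or a tail estimate;
- a justification of the geometric step that [1] takes for granted, and an example showing where that step can fail.

Sec. II fixes the model. Sec. III describes the planner, states the theorem, and discusses its assumptions. Sec. IV concludes, and the Appendix contains the proof.

## II. Problem Formulation

The mission space $S\subset\mathbb R^2$ is compact and connected. It is the union of $P$ closed convex polygons $S_1,\dots,S_P$, called regions, whose interiors are nonempty and pairwise disjoint. While traversing $S_j$, the agent obeys

$$\dot a(t)=f_j(a(t))+u(t),\qquad \|u(t)\|_2\le 1,$$

where $f_j$ is smooth. Each region has a local controller, which takes time $\delta_j(x,y)\in[0,\infty]$ to steer from $x$ to $y$ within $S_j$. The value $\infty$ indicates that it cannot do so. We fix a start $x_0$ and a goal $x_f$, and write $\delta^*(x_0)$ for the optimal travel time from $x_0$ to $x_f$.

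## III. Global Planning

RRBT\* grows a tree backward from the goal. Every node $v$ stores its cost-to-root $c(v)$, and a region is *active* once it contains a node.

**Algorithm 1** (RRBT\* [1]). Begin with the root $x_f$ and set $c(x_f)=0$. Each iteration has three phases.

1. *Sampling.* Draw an active region $r$ uniformly. Then draw a point $b\in\partial S_r$ from a fixed law $\mu_r$.
2. *Connection.* Compute
$$c(b)=\min\{\delta_j(b,v)+c(v)\;:\; v\text{ a node},\ 1\le j\le P,\ b,v\in S_j\}.\tag{1}$$
If $c(b)$ is finite, add $b$ to the tree with a minimizing $v$ as its parent. Otherwise discard $b$.
3. *Activation.* If $b$ was added, the regions containing it become active.

The law $\mu_r$ picks a side of $S_r$ and then a point on that side, for instance both uniformly. As in [1], the analysis needs only that every segment of positive length in $\partial S_r$ has positive probability. It is also unaffected if the connection phase tries only $j=r$.

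The returned travel time $\rho^k(x_0)$ is the right side of (1) for $b=x_0$ after $k$ iterations, with $\min\emptyset=\infty$. Nodes are never removed and their costs never change, so $\rho^k(x_0)$ is nonincreasing in $k$.

**Theorem 1** ([1, Thm 1]). *Suppose that:*

*(i) some time-optimal path from $x_0$ to $x_f$ traverses regions $r_0,\dots,r_n$, switching at boundary points $s_1,\dots,s_n$, each of which borders at most three regions (on $\partial S$, in the sense of Remark 1);*

*(ii) the local durations $\delta_j$ are time-optimal;*

*(iii) there are neighborhoods $\mathcal N_i$ of $s_i$ such that, with $\mathcal N_0=\{x_0\}$ and $\mathcal N_{n+1}=\{x_f\}$, the restriction of $\delta_{r_i}$ to $\mathcal N_i\times\mathcal N_{i+1}$ is Lipschitz for $i=0,\dots,n$.*

*Then, for every $\varepsilon>0$,*

$$\lim_{k\to\infty}\mathbb P\big(\rho^k(x_0)-\delta^*(x_0)>\varepsilon\big)=0.$$

The Appendix gives the proof, which does not depend on Remarks 2–4.

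**Remark 1 (Meaning of Assumption (i)).** According to [1, Remark 1], this assumption rules out a switch between two regions that meet in a single point, and the proof in [1] relies on that. For $s_i$ in the interior of $S$, we derive this property from the bound of three regions. For $s_i\in\partial S$ it does not follow from the bound, so there we understand (i) to include $S_{r_{i-1}}\cap S_{r_i}\ne\{s_i\}$.

**Remark 2 (Necessity of this reading).** Without this reading, the statement is false. In coordinates $(\xi,\eta)$, divide $S=[-1,1]\times[0,1]$ into the triangles

$$S_1=\{\eta\le-\xi\},\qquad S_2=\{\eta\ge|\xi|\},\qquad S_3=\{\eta\le\xi\}.$$

Take $f_1=f_3=0$, $f_2=(-2,0)$, $x_0=(-\tfrac45,\tfrac35)$, and $x_f=(\tfrac45,\tfrac35)$, with optimal local controllers and uniform sampling.

Since $\dot\xi\le-1$ in $S_2$, a path from $x_0$ can first reach $\xi=0$ only at the origin. The velocity components in the directions $(\tfrac45,\pm\tfrac35)$ never exceed $1$, so the parts before and after the origin each take time at least $1$. The two straight segments through the origin thus form an optimal path. Its only switching point borders three regions, and (iii) holds because $\delta_1$ and $\delta_3$ are Euclidean distances.

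However, a single local connection from $\{\xi<0\}$ to $\{\xi\ge0\}$ must lie in $S_1$ and end at the origin. Almost surely the origin is never sampled, and then $\rho^k(x_0)=\infty$ for all $k$.

**Remark 3 (Role of Assumption (iii)).** The proof uses only continuity of each $\delta_{r_i}$ at the endpoints of the corresponding optimal leg. No Lipschitz constant enters. The indexing in (iii) is the one used in the proof in [1]. The statement there prints $\mathcal N_{i-1}\times\mathcal N_i$ for the intermediate legs.

**Remark 4 (Mode of convergence).** The sequence $\rho^k(x_0)$ is nonincreasing and bounded below by $\delta^*(x_0)$, so the convergence also holds almost surely, as in [9]. The geometric bound in the Appendix has a crude exponent. Counting partial progress as in [3] gives a better one, but Theorem 1 does not need it.

## IV. Conclusion and Future Work

RRBT\* converges because it never loses a good path and always has a fixed positive chance of building one in the next $n$ iterations. The argument depends on the planner trying every parent in the sampled region, which keeps the number of required samples fixed as the tree grows. It does not apply as it stands to planners with a shrinking connection radius, such as RRT\*. Remark 2 suggests studying a variant of RRBT\* that also samples the vertices of the partition.

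## References

[1] J. Hall, C. G. Cassandras, and S. B. Andersson, "Persistent monitoring trajectory optimization in partitioned environments," arXiv:2403.19769v1, 2024.

[2] S. Karaman and E. Frazzoli, "Sampling-based algorithms for optimal motion planning," *Int. J. Robotics Research*, vol. 30, no. 7, pp. 846–894, 2011.

[3] M. Kleinbort, K. Solovey, Z. Littlefield, K. E. Bekris, and D. Halperin, "Probabilistic completeness of RRT for geometric and kinodynamic planning with forward propagation," arXiv:1809.07051, 2018.

[4] M. Kleinbort et al., "Refined analysis of asymptotically-optimal kinodynamic planning in the state-cost space," arXiv:1909.05569, 2019.

[5] Z. Zhong, S. Golestaneh, and C. Chamzas, "Terminal matters: Kinodynamic planning with a terminal cost and learned uncertainty in belief state-cost space," arXiv:2605.09046, 2026.

[6] D. Williams, *Probability with Martingales*. Cambridge University Press, 1991.

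[7] F. J. Solis and R. J.-B. Wets, "Minimization by random search techniques," *Mathematics of Operations Research*, vol. 6, no. 1, pp. 19–30, 1981.

[8] A. M. Ladd and L. E. Kavraki, "Measure theoretic analysis of probabilistic path planning," *IEEE Trans. Robotics and Automation*, vol. 20, no. 2, pp. 229–242, 2004.

[9] K. Hauser and Y. Zhou, "Asymptotically optimal planning by feasible kinodynamic planning in state-cost space," arXiv:1505.04098, 2015.

## Appendix: Proof of Theorem 1

*Proof.* If $n=0$, then (ii) already gives $\rho^0(x_0)\le\delta_{r_0}(x_0,x_f)\le\delta^*(x_0)$. Let $n\ge1$ and fix $\varepsilon>0$.

*A box of good paths.* Each $s_i$ lies on a segment $E_i\subset\partial S_{r_{i-1}}\cap\partial S_{r_i}$ of positive length. Indeed, if $s_i$ is interior to $S$, the regions cut a small disc around it into at most three sectors, and any two of these share a radius. If $s_i\in\partial S$, the segment exists by Remark 1 and convexity. (If $r_{i-1}=r_i$, take any side through $s_i$.)

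For $y\in E_1\times\dots\times E_n$, put $y_0=x_0$, $y_{n+1}=x_f$, and

$$F(y)=\sum_{i=0}^n\delta_{r_i}(y_i,y_{i+1}).$$

By (i) and (ii), $F(s_1,\dots,s_n)\le\delta^*(x_0)$. By (iii), $F$ is continuous at this point. Hence there are segments $B_i\subset E_i$ of positive length such that

$$F\le\delta^*(x_0)+\varepsilon\quad\text{on }B_1\times\dots\times B_n.\tag{2}$$

In particular, every term of $F$ is finite on this box. Set $p=\min_i\mu_{r_i}(B_i)/P>0$.

*One attempt.* Condition on the first $k$ iterations. Call the next $n$ iterations a *success* if they draw, in this order, region–point pairs $(r_n,y_n),\dots,(r_1,y_1)$ with $y_i\in B_i$.

Suppose the draws so far are as required and $y_{i+1}$ is a node. This holds for $i=n$, because $y_{n+1}$ is the root. Since $y_{i+1}\in S_{r_i}$, region $r_i$ is active, so the next draw is as required with conditional probability at least $p$. In that case (1) gives

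$$c(y_i)\le\delta_{r_i}(y_i,y_{i+1})+c(y_{i+1})<\infty,\tag{3}$$

and $y_i$ becomes a node in turn. A success therefore has conditional probability at least $p^n$. After a success, summing (3) and applying (2) yields

$$\rho^{k+n}(x_0)\le\delta_{r_0}(x_0,y_1)+c(y_1)\le F(y)\le\delta^*(x_0)+\varepsilon.$$

*Repetition.* Let $q_k=\mathbb P(\rho^k(x_0)-\delta^*(x_0)>\varepsilon)$. Since $\rho^k(x_0)$ is nonincreasing, the gap can exceed $\varepsilon$ after iteration $k+n$ only if it did so after iteration $k$ and the following attempt failed. Thus $q_{k+n}\le(1-p^n)\,q_k$, and

$$q_k\le(1-p^n)^{\lfloor k/n\rfloor}\longrightarrow0.\qquad\blacksquare$$
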